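# Expertise as a squared distance: A short proof that meta-predictions leverage Bayesian experts in single-question prediction problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Surprisingly Confident algorithm answers a binary question by comparing a crowd's average forecast with its average prediction of that forecast. Wilkening, Martinie and Howe (2022) study a large crowd of Bayesian forecasters with a common prior and conditionally independent signals, in which novices see a garbling of the information available to experts. Their main theorem is that experts contribute more to the algorithm than novices in both states. We give a short, self-contained proof that uses only iterated expectations. The proof computes the experts' advantage exactly: it is proportional to the mean squared distance between an expert's posterior and its garbled version. The advantage is strictly positive unless the two information services coincide or the whole crowd knows the answer, and in those cases it is zero. We also give short proofs of their other five propositions, under their hypotheses and with the degenerate cases identified.

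**Key words:** expertise, meta-predictions, wisdom of crowds, garbling, Brier score

## 1. Introduction

Pooling many opinions is an old and effective way to answer a hard question (Galton 1907). It works less well when a few people know a great deal and the rest know little. A decision maker with access to track records can give more weight to the successful (Cooke 1991, Budescu and Chen 2015). Without such records, expertise must be inferred from responses to the question at hand.

Prelec et al. (2017) addressed this problem by also asking forecasters how others will respond. Their Surprisingly Popular (SP) algorithm selects the answer that receives more votes than the crowd predicted. Wilkening, Martinie and Howe (2022, henceforth WMH) replaced votes with probabilities to obtain the Surprisingly Confident (SC) algorithm. Their main theorem, Proposition 4, concerns a large Bayesian crowd with a common prior and conditionally independent signals. If the novices' signal is a garbling of the experts' signal, then an expert's expected contribution to the SC algorithm exceeds a novice's in both states. Their proof derives a closed form for a forecaster's contribution and then appeals to the theorem of Blackwell (1951), once for each state.[^1]

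In this paper we give a direct proof. Let $\omega$ indicate that the event is true, let $X$ be an expert's posterior, and let $Y$ be the posterior obtained by garbling it. Every forecaster's contribution is the same affine function of her posterior, so only conditional means need to be compared. That comparison takes one line:

$$\mathbb E[\omega(X-Y)]=\mathbb E[X(X-Y)]=\mathbb E[(X-Y)^2].$$

This identity settles both states, measures the experts' advantage, and shows when it vanishes. The proof needs no auxiliary decision problem, convexity argument or stochastic order, and it does not need the closed form.

The ingredients have a history. The affine form of the contribution is due to WMH. That the posterior on the true state rises on average is the subject of Francetich and Kreps (2014), and Hart and Rinott (2020) strengthen this to likelihood ratio dominance. Kartik et al. (2021) prove a comparison of expected posteriors across Blackwell-ranked experiments, and note that for binary states it is equivalent to the Francetich–Kreps result. The shortest alternative proof we know would combine WMH's formula with one of these theorems, leaving the comparison itself to the citation.

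The displayed identity is the classical orthogonality of martingale increments, and we claim no novelty for it. Close relatives appear in the covariance analysis of forecasts (Yates 1982, Satopää 2017) and in the link between integrated discrimination improvement and explained variance (Pencina et al. 2008, Pepe et al. 2008). Our contribution is to show that the expertise theorem reduces to this identity, and to derive the resulting exact formula.

Similar moment calculations give the other propositions of WMH. In particular, their comparison of the SP and SC algorithms under an unbiased prior, whose proof runs to several pages, follows from the Cauchy–Schwarz inequality. None of these further results is needed for the main theorem.

Section 2 presents the model and results, with propositions numbered as in WMH. Section 3 concludes. Appendix A treats expertise in the SP algorithm, and Appendix B contains the proofs. The proof of Proposition 4 there can be read on its own.

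[^1]: Numbering and comments refer to the authors' manuscript of WMH. There, Blackwell's theorem is applied under a prior concentrated on one state, while the posteriors are still those computed under the original prior. All information services have the same value under a degenerate prior, so this step requires repair. Our proof does not use it.

## 2. Theory

An event has outcome $o\in\{T,F\}$, and $\omega$ is the indicator of $o=T$. The common prior is $p=p(T)\in(0,1)$, with $p(F)=1-p$. The prior is **unbiased** if $p=1/2$.

An **information service** $Q$ is a stochastic matrix whose row $o$ is the distribution of a signal in state $o$. There are finitely many signals, and each is labelled by the posterior it induces. A signal $S$ therefore satisfies $\mathbb E[\omega\mid S]=S$ and $\mathbb E[S]=p$. For any quantity $g$ determined by the signal and by randomisation independent of the signal and state, Bayes' rule reads

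$$\mathbb E[g\mid T]=\frac{\mathbb E[gS]}{p},\qquad \mathbb E[g\mid F]=\frac{\mathbb E[g(1-S)]}{1-p}.\tag{1}$$

Until Section 2.3, all forecasters use one commonly known service, and their signals are independent given the state. Let $S$ be the signal of a randomly chosen forecaster. The crowd is **uninformed** if $S=p$ almost surely, **fully informed** if $S=\omega$ almost surely, and **partially informed** otherwise.

### 2.1. Single-question forecasting algorithms

A forecaster with signal $s$ reports the probability $P=s$. She votes $V=1$ if $s>1/2$ and $V=0$ if $s<1/2$, and tosses a fair coin if $s=1/2$. Write $m_o=\mathbb E[S\mid o]$ and $v_o=\mathbb E[V\mid o]$ for the crowd's mean forecast and mean vote in state $o$. By conditional independence, her **meta-predictions** of the others' mean forecast and mean vote are

$$M^P(s)=s\,m_T+(1-s)\,m_F,\qquad M^V(s)=s\,v_T+(1-s)\,v_F.\tag{2}$$

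The SC algorithm answers true when $\sum_i(P_i-M_i^P)>0$, and the SP algorithm does so when $\sum_i(V_i-M_i^V)>0$. Rearranging (2) gives

$$s-M^P(s)=\kappa s-m_F,\qquad \kappa:=(1-m_T)+m_F\ge 0.\tag{3}$$

The slope $\kappa$ is zero exactly when $m_T=1$ and $m_F=0$, that is, when the crowd is fully informed.

As WMH observe, both algorithms are weighted majority rules. In the SP algorithm, forecaster $i$ has weight proportional to $|V_i-M_i^V|$ and supports true when $V_i=1$. In the SC algorithm, she has weight proportional to $|P_i-M_i^P|$ and supports true when $P_i>M_i^P$.

### 2.2. Weights and information

**Definition 1.** Let forecasters $i$ and $j$ hold signals $\sigma_i$ and $\sigma_j$ that occur with positive probability. Forecaster $i$ has a **more informative private signal** than $j$ if $\sigma_i<\sigma_j<p$ or $p<\sigma_j<\sigma_i$.

The following form of Chebyshev's association inequality takes the place of the monotone likelihood ratio arguments in WMH.

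**Lemma 1.** *If $g:[0,1]\to\mathbb R$ is weakly increasing and $g(S)$ is not almost surely constant, then $\mathbb E[g(S)\mid T]>\mathbb E[g(S)\mid F]$.*

The two algorithms order forecasters in opposite ways.

**Proposition 1.** *If the prior is unbiased and $i$ has a more informative private signal than $j$, the SP algorithm gives $i$ strictly less weight than $j$.*

**Proposition 2.** *For any prior, $s-M^P(s)=\kappa(s-p)$. If $i$ has a more informative private signal than $j$, the SC algorithm gives $i$ strictly more weight than $j$.*

Given the state, let $W^{SC}$ and $W^{SP}$ be the almost sure limits, as the crowd grows, of the shares of weight that support true.

**Proposition 3.** *If the prior is unbiased and the crowd is partially informed, then $W^{SC}\ge W^{SP}$ in state $T$ and $W^{SC}\le W^{SP}$ in state $F$.*

Requiring a partially informed crowd loses nothing. In the other two cases $P_i=M_i^P$ for every forecaster, so $W^{SC}$ is undefined.

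### 2.3. Experts and novices

Now let a share $\theta\in[0,1]$ of an infinite crowd be experts who use the service $Q^E$, and let the rest be novices who use $Q^N$. The share and both services are common knowledge. Write $S^E$ and $S^N$ for the corresponding signals.

**Assumption 1.** *There is a stochastic matrix $Z$ such that $Q^N=Q^EZ$.*

**Assumption 2.** *The signals of different forecasters are independent given the state.*

The signal $S$ of a randomly chosen forecaster now comes from the service $\theta Q^E+(1-\theta)Q^N$. With $m_o$ and $v_o$ defined from this $S$, Assumption 2 gives (2) and (3) for experts and novices alike.

Assumption 1 lets us place the two kinds of signal side by side. Draw the state, draw $X$ from $Q^E$, and then draw $Y$ from the row of $Z$ indexed by $X$. The pair $(X,Y)$ is a device for comparing distributions. It does not describe two actual forecasters, so its dependence does not conflict with Assumption 2.

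### 2.4. The expected contributions of experts and novices

**Definition 2.** The **expected total contribution** of a forecaster of type $t\in\{E,N\}$ to the SC algorithm is

$$K^t(T)=\mathbb E[S^t-M^P(S^t)\mid T],\qquad K^t(F)=\mathbb E[M^P(S^t)-S^t\mid F].$$

Contributions to the SP algorithm are defined in the same way from $V$ and $M^V$. An algorithm **leverages expertise** if the expert's contribution exceeds the novice's in both states.

We can now state the main theorem.

**Proposition 4.** *Under Assumptions 1 and 2, for every prior $p\in(0,1)$, every $\theta\in[0,1]$ and each state $o$,*

$$K^E(o)-K^N(o)=\frac{\kappa\,\mathbb E[(X-Y)^2]}{p(o)}\ \ge\ 0.\tag{4}$$

*The difference is zero if and only if $Q^E=Q^N$ or the crowd is fully informed. In every other case, and in particular whenever $Q^E\ne Q^N$ and $\theta<1$, the SC algorithm leverages expertise.*

The assumptions of WMH permit both exceptional cases, so their statement must be read as a weak inequality there. Proposition 4 gives the weak inequality always, and the strict inequality whenever it is true.

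Formula (4) has a simple reading. The factor $\kappa$ measures what the crowd does not know, and $\mathbb E[(X-Y)^2]$ measures what garbling destroys. The proof uses the crowd only through the numbers $m_T,m_F\in[0,1]$. Hence (4) holds for any two ranked services in a crowd that uses many.

To illustrate, take Example 1 of WMH, in which the SP algorithm fails to leverage expertise. There $p=0.8$ and $\theta=0.5$, experts know the state, and novices hold posteriors $0.6$ and $1$ with equal probability. Then $m_T=0.925$, $m_F=0.3$, $\kappa=0.375$ and $\mathbb E[(X-Y)^2]=0.12$. The experts' advantage in the SC algorithm is $0.05625$ in state $T$ and $0.225$ in state $F$.

Comparing a service with the uninformative one gives the contributions themselves.

**Corollary 1.** *Under Assumption 2 alone, $K^t(o)=\kappa\operatorname{Var}(S^t)/p(o)$. If the crowd is partially informed, the SC algorithm is almost surely correct in the large-crowd limit.*

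The second statement is Lemma 4 of WMH, with the ties excluded. The expected Brier score of type $t$ is $\mathbb E[(\omega-S^t)^2]=p(1-p)-\operatorname{Var}(S^t)$. So, unless the crowd is fully informed, one type contributes more than another exactly when its expected Brier score is lower, even if neither service is a garbling of the other.

### 2.5. The SC algorithm with miscalibrated reports

WMH also allow a reported confidence to differ from the posterior.

**Definition 3.** Forecasters are **systematically miscalibrated** if each reports a confidence $C\in[0,1]$ with $\mathbb E[C\mid S,\omega]=c(S)$, where $c:[0,1]\to[0,1]$ is weakly increasing and $c(S)$ is not almost surely constant. Let $c_o=\mathbb E[C\mid o]$. Meta-predictions are **fully adaptive** if a forecaster who reports $C$ predicts $M^C=Cc_T+(1-C)c_F$.

**Proposition 5.** *If forecasters are systematically miscalibrated and meta-predictions are fully adaptive, then*

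$$\mathbb E[C-M^C\mid T]=(1-c_T)(c_T-c_F),\qquad \mathbb E[M^C-C\mid F]=c_F(c_T-c_F).$$

*Each quantity is strictly positive, unless in that state forecasters almost surely report full confidence in the correct answer, in which case it is zero.*

These are the large-crowd differences between the average confidence and the average meta-prediction. Apart from the stated ties, the SC algorithm therefore remains correct in the limit.

## 3. Conclusion

In the model of WMH, the SC algorithm leverages expertise for two reasons. Each forecaster's contribution is the same affine function of her posterior, and the expected movement toward the truth gained by undoing a garbling is proportional to a mean square. Together these facts prove the theorem and give the size of the effect.

The argument relies on a binary outcome, a common prior and Bayesian meta-predictions. It does not address how closely real forecasters meet these conditions, which is the subject of the experiments in WMH.

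## Appendix A: Experts in the SP algorithm

WMH show by example that Assumptions 1 and 2 do not suffice for the SP algorithm, and they give sufficient conditions. We restate these in terms of $D^t=2S^t-1$.

A service is **symmetric** if $p=1/2$ and the distribution of $S^t$ in state $F$ is that of $1-S^t$ in state $T$. In that case $D^t$ is unconditionally symmetric about zero, and $|D^t|$ has the same distribution in both states.

For symmetric services, $Q^N$ is a **strict garbling** of $Q^E$ if

$$\Pr(|D^E|\ge u)\ge\Pr(|D^N|\ge u)\quad\text{for all }u\in(0,1],$$

with strict inequality for some $u$. This is Definition 7 of WMH with $u=1-2\hat s$. The problem is **hard** if $v_T<3/4$ and $v_F>1/4$.

**Proposition 6.** *Under Assumption 2, if both services are symmetric, $Q^N$ is a strict garbling of $Q^E$, and the problem is hard, then the SP algorithm leverages expertise.*

## Appendix B: Proofs

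### Lemma 1

**Proof of Lemma 1.** By (1) and $\mathbb E[S]=p$,

$$p(1-p)\big(\mathbb E[g(S)\mid T]-\mathbb E[g(S)\mid F]\big)=\mathbb E[g(S)(S-p)]=\mathbb E[(g(S)-g(p))(S-p)].$$

The last product is nonnegative. It is positive whenever $g(S)\ne g(p)$, which happens with positive probability. ∎

### Propositions 1–6 and Corollary 1

**Proof of Proposition 1.** The signal is not constant and has mean $1/2$, so it falls on each side of $1/2$ with positive probability. Lemma 1, applied to the expected vote given the signal, yields $v_T>v_F$. Thus $M^V$ is strictly increasing. The weight is proportional to $1-M^V(s)$ above $1/2$ and to $M^V(s)$ below it. Each strictly decreases as $s$ moves away from $1/2$. ∎

**Proof of Proposition 2.** Since $M^P(p)=pm_T+(1-p)m_F=\mathbb E[S]=p$, the affine function in (3) vanishes at $p$ and so equals $\kappa(s-p)$. As $0<\sigma_j<1$, the crowd is not fully informed, and $\kappa>0$. Hence $\kappa|\sigma_i-p|>\kappa|\sigma_j-p|$. ∎

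**Proof of Proposition 3.** Exchanging the labels of the states exchanges the two claims, so we consider state $T$.

Let $D=2S-1$. Its positive and negative parts are $D^+=VD$ and $D^-=-(1-V)D$. Put $v=\mathbb E[V]$ and $\mu=\mathbb E[D^+]=\mathbb E[D^-]>0$. Equation (1) becomes $\mathbb E[g\mid T]=\mathbb E[g(1+D)]$ and $\mathbb E[g\mid F]=\mathbb E[g(1-D)]$. Therefore

$$v_T=v+\mu,\qquad v_F=v-\mu,\qquad M^V=v+\mu D.$$

By Proposition 2 and the law of large numbers, $W^{SC}=x/(x+y)$, where

$$x=\mathbb E[D^+\mid T]=\mu+\mathbb E[(D^+)^2],\qquad y=\mathbb E[D^-\mid T]=\mu-\mathbb E[(D^-)^2].$$

Similarly, $W^{SP}=A/(A+B)$, where

$$A=\mathbb E[V(1-M^V)\mid T]=(1-v)v_T-\mu x,\qquad B=\mathbb E[(1-V)M^V\mid T]=v(1-v_T)-\mu y.$$

Both denominators are positive. First, $x\ge\mu>0$. Second, some signal in $(0,1)$ has positive probability in state $T$, and at that signal $0\le v_F<M^V<v_T\le1$. It remains to show that $xB\ge yA$.

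Since $\mu=\mathbb E[VD^+]=\mathbb E[(1-V)D^-]$, the Cauchy–Schwarz inequality gives $\mu^2\le v\,\mathbb E[(D^+)^2]$ and $\mu^2\le(1-v)\,\mathbb E[(D^-)^2]$. Equivalently,

$$vx\ge\mu v_T,\qquad (1-v)y\le\mu(1-v_T).$$

Hence

$$xB-yA=(1-v_T)\,vx-v_T\,(1-v)y\ \ge\ 0.\qquad∎$$

**Proof of Proposition 4 (the main theorem).** Draw $X$ from $Q^E$ and garble it by $Z$ to obtain $Y$. In each state, $X$ and $Y$ are distributed as $S^E$ and $S^N$. Both types have $s-M^P(s)=\kappa s-m_F$ with $\kappa=(1-m_T)+m_F\ge0$, so

$$K^E(T)-K^N(T)=\kappa\,\mathbb E[X-Y\mid T],\qquad K^E(F)-K^N(F)=\kappa\,\mathbb E[Y-X\mid F].$$

Signals are posteriors and $Z$ does not depend on the state, so $\mathbb E[\omega\mid X,Y]=X$ and $\mathbb E[\omega\mid Y]=Y$. Thus $\mathbb E[X-Y\mid Y]=0$, which gives $\mathbb E[X-Y]=0$ and $\mathbb E[Y(X-Y)]=0$. Therefore

$$\mathbb E[(1-\omega)(Y-X)]=\mathbb E[\omega(X-Y)]=\mathbb E[X(X-Y)]=\mathbb E[(X-Y)^2].$$

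The first two expressions are $p(F)\,\mathbb E[Y-X\mid F]$ and $p(T)\,\mathbb E[X-Y\mid T]$. This proves (4).

*Equality.* The right side of (4) vanishes only if $\kappa=0$, so that the crowd is fully informed, or $X=Y$ almost surely, so that $Q^E=Q^N$. Conversely, either condition makes the two contributions equal. Finally, if the crowd is fully informed and $\theta<1$, then $Y=\omega$. In that case $X=\mathbb E[\omega\mid X,Y]=Y$, and so $Q^E=Q^N$. ∎

**Proof of Corollary 1.** Keep $m_T$ and $m_F$ fixed, and repeat the proof of (4) with $X=S^t$ and the garbling $Y\equiv p$. A forecaster with signal $p$ contributes nothing, because $M^P(p)=p$. Hence $K^t(o)=\kappa\operatorname{Var}(S^t)/p(o)$.

Both types have mean signal $p$, so the crowd's average contribution is $\kappa\operatorname{Var}(S)/p(o)$. This is positive in a partially informed crowd. By the law of large numbers, the average of $P_i-M_i^P$ then converges almost surely to a positive number in state $T$ and to a negative number in state $F$. ∎

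**Proof of Proposition 5.** Since $M^C$ is affine in $C$, we have $\mathbb E[M^C\mid o]=c_oc_T+(1-c_o)c_F$. Substituting $o=T$ and $o=F$ gives the two formulas. Lemma 1 with $g=c$ gives $c_T>c_F$. The first quantity therefore vanishes only if $c_T=1$, and the second only if $c_F=0$. ∎

**Proof of Proposition 6.** By symmetry, each type has unconditional mean vote $1/2$. Hence $v_T=1/2+\mu$ and $v_F=1/2-\mu$ for some $\mu$, and $\mu<1/4$ because the problem is hard.

Fix a type, write $D=D^t$, and let $H=V-M^V=V-1/2-\mu D$. Since $\mathbb E[H]=0$, equation (1) shows that the type's contributions in the two states, $\mathbb E[H(1+D)]$ and $-\mathbb E[H(1-D)]$, are both equal to

$$\mathbb E[HD]=\mathbb E\Big[\tfrac12|D|-\mu D^2\Big]=\int_0^1\Big(\tfrac12-2\mu u\Big)\Pr(|D|\ge u)\,du.$$

The factor $\tfrac12-2\mu u$ is positive on $[0,1]$. By strict garbling, the tail probability is everywhere at least as large for experts as for novices. It is strictly larger on an interval, because both tails are left-continuous step functions. The expert's contribution is therefore strictly larger in both states. ∎
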